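# The Exact Price of Unbiased Outlier Rejection in Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust aggregator for $n$ clients, $f$ of them Byzantine, is usually judged by its worst-case coefficient $\kappa$. The truncated-quadratic (TQ) aggregator was recently proposed with a second aim: distant outliers should leave no bias at all. We determine what this aim costs. Call a rule $\rho$-unbiased if it returns the mean of the good inputs exactly whenever every Byzantine input lies more than $\rho$ times their radius away from that mean. For $f\le n/3$, we show that such rules exist if and only if $\rho\ge n/(n-2f)$, and that their smallest coefficient is
$$\frac{f}{n-2f}\left(\frac{\rho+1}{\rho-\frac{f}{n-2f}}\right)^2 .$$
We also find the exact value for $n/3<f<n/2$ and $\rho\ge3$. It follows that no rule meeting the universal lower bound $f/(n-2f)$ can ignore outliers, however remote they are. Next, we give a rule that attains the trade-off in every dimension without knowing the good mean or variance. Under mixed attacks it pays only for the attackers that stay close, again with the optimal constant. Furthermore, when the error is measured by the top eigenvalue of the good covariance, the price becomes a factor $\Theta(1+\min(d,f)/\rho^2)$ in dimension $d$, for $f/n$ bounded away from $1/2$. Finally, we obtain the exact error floor of learning algorithms that converge under outlier attacks.

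## I. Introduction

In federated learning (FL), a server trains a model from vectors sent by $n$ clients. When $f$ of them are Byzantine, the server replaces the average by a robust aggregation rule. The usual guarantee is $(f,\kappa)$-robustness [2], which bounds the squared aggregation error by $\kappa$ times the variance of the good inputs. Every rule has $\kappa\ge f/(n-2f)$ [2].

This guarantee does not distinguish a subtle attack from a blatant one. Wang et al. [1] observe that centered clipping (CC) [3] and Huber aggregation [4] are pulled by outliers that are plainly separated from the good inputs. They propose TQ, which discards inputs outside a ball, and they obtain the same coefficient for TQ as for Huber. This suggests that the bias can be removed for free. However, the radius in their analysis is computed from the good mean and variance, which the server does not know.

We therefore ask: *if a rule that sees only its inputs must ignore distant outliers exactly, how distant must they be, and how much worst-case accuracy is lost?* Our main contributions are as follows.

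1. We find the smallest radius at which unbiased aggregation is possible. It is $\min\{3,n/(n-2f)\}$, up to an additive $2/(n-f+1)$ when $f>n/3$ and $n-f$ is odd.
2. Above this radius, we find the exact optimal coefficient for all $f<n/2$, and the whole trade-off between $\kappa$ and the bias caused by outliers. A bias of the kind reported in [1] is unavoidable for any rule with $\kappa=f/(n-2f)$.
3. We give a rule, select–reject–trim (SRT), that attains the optimum in time $O(n^2(d+\log n))$. If only $m$ attackers stay close, it attains the optimal coefficient for that $m$, without being told $m$.
4. We show that unbiasedness is incompatible with an order-optimal dimension-free error unless $\rho$ is at least of order $\sqrt{\min(d,f)}$, when $f/n$ is bounded away from $1/2$. This order suffices.
5. We prove that the same coefficient gives the exact error floor for arbitrary learning algorithms that converge under outlier attacks.

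Section II reviews related works. Section III proves the limitations of unbiased rules, and Sections IV and V present the aggregator and the FL algorithm. Section VI evaluates the constants and Section VII concludes. Proofs are in the appendices, and Table I lists the notation. Throughout, $1\le f<n/2$.

**Table I. List of notations.**

| Notation | Definition |
|---|---|
| $x_1,\dots,x_n\in\mathbb R^d$ | Inputs |
| $h=n-f$, $\ \delta=f/n$ | Number of good clients, Byzantine fraction |
| $\mathcal G$ | Set of good clients, of size $h$ |
| $\bar x_S$ | Mean of the inputs indexed by $S$ |
| $\sigma_S^2$ | Mean of $\lVert x_i-\bar x_S\rVert^2$ over $i\in S$ |
| $r_S$ | Maximum of $\lVert x_i-\bar x_S\rVert$ over $i\in S$ |
| $N_\theta(S)$ | $\{i:\lVert x_i-\bar x_S\rVert\le\theta r_S\}$ |

## II. Related Works

Krum [5], the coordinate-wise trimmed mean (TM) [6] and the geometric median have finite coefficients [2]. Clustering with outliers gives $\kappa=O(\delta)$ away from the breakdown point [7]. The best explicit constant we know in print is $2f/(n-3f)$, for a Huber estimator [8]. The cost of overestimating $f$ is determined up to constants in [9]. None of these analyses imposes exactness on separated inputs.

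Bareilles et al. [10] show that MultiKrum has coefficient at least $4f/(n-2f)$ when $n>3f$. Their example has three atoms, and our Example 2 is a family containing it. Theorem 2 shows that the factor 4 belongs to every rule that is unbiased at the smallest possible radius.

In robust statistics, the rejection point is due to Hampel [11], and optimal redescending estimators at a parametric model are studied in [12]. Klooster and Nielsen [13] prove that, under distant asymmetric contamination, the Huber estimator is inconsistent while the Tukey estimator is consistent. Least trimmed squares has an oracle property in a related model [14]. Those results concern particular estimators or a fixed model distribution. Ours are finite-sample minimax statements over all rules.

The parts of SRT have precedents. Bulyan [15] follows a Krum selection with coordinate-wise filtering. The rejection step is the TQ indicator of [1]. Removing evident faults before trimming is standard in approximate agreement with mixed faults [16], where the evident faults are recognized without error. Here a discarded input may be good, and the main task is to bound the resulting damage exactly. We also use the classical interlacing argument for trimmed means [17] and the classical bound on the mean of a subsample [18].

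Finally, particular distance-based rules are known to suffer errors that grow with the dimension [15], and spectral rules avoid this [19]. Theorem 4 derives such a loss from unbiasedness alone. Table II compares the coefficients.

**Table II. Comparison of aggregation rules.**

| Aggregator | Uses good mean and variance | Coefficient |
|---|---|---|
| CC, Huber and TQ as analyzed in [1] | Yes | $\le\frac{4\delta}{1-2\sqrt{\delta(1-\delta)}}$ |
| Huber [8] | No | $\le\frac{2f}{n-3f}$ for $n>3f$ |
| MultiKrum [10] | No | $\ge\frac{4f}{n-2f}$ for $n>3f$ |
| SRT | No | $\kappa_f(\rho)\le\frac{4f}{n-2f}$, optimal among $\rho$-unbiased rules |

## III. Limitations of Unbiased Aggregation

An aggregation rule is a map $\Phi:(\mathbb R^d)^n\to\mathbb R^d$.

**Definition 1** ($(f,\kappa)$-robustness [2]). A rule $\Phi$ is $(f,\kappa)$-robust if $\|\Phi-\bar x_{\mathcal G}\|^2\le\kappa\sigma_{\mathcal G}^2$ for all inputs and all sets $\mathcal G$ of size $h$.

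**Definition 2** ($\rho$-unbiasedness). An input $x_j$ with $j\notin\mathcal G$ is a *$\rho$-outlier* for $\mathcal G$ if $\|x_j-\bar x_{\mathcal G}\|>\rho\, r_{\mathcal G}$. A rule is *$\rho$-unbiased* if $\Phi=\bar x_{\mathcal G}$ whenever all $f$ inputs outside a set $\mathcal G$ of size $h$ are $\rho$-outliers for it.

The outliers in Example 1 of [1] correspond to $\rho=1$. For $0\le k\le f$ and $\rho>1$, define
$$t_k=\sqrt{\frac{k}{h-k}},\qquad a_k=\frac{k}{\max(k,h-k)},\qquad b_k=\frac{h}{\max(k,h-k)},$$
$$\pi_k(\rho)=\frac{b_k}{\rho-a_k},\qquad \kappa_k(\rho)=t_k^2\big(1+\pi_k(\rho)\big)^2, \tag{1}$$
and let
$$\rho_*=1+2a_f=\min\Big\{3,\frac{n}{n-2f}\Big\}.$$
Here $t_f^2=f/(n-2f)$ is the universal lower bound, and $\pi_f(\rho)$ will be the price of unbiasedness. We have $a_k=\min(1,t_k^2)$ and $b_k\le1+a_k$, with equality for $k\le h/2$. Hence $\pi_k(\rho)\le1$ for $\rho\ge\rho_*$.

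We begin with two examples. The first shows that the unknown radius of TQ is not easily replaced by an estimate.

**Example 1.** In [1], the good mean and variance are estimated by the median and the median absolute deviation. Let $z=\lfloor(n-1)/2\rfloor$ scalar inputs equal $1$ and the rest equal $0$. Both estimates vanish, so TQ started at the median has radius $0$ and returns $0$. If $\mathcal G$ contains all the ones, the squared error is $\frac{z}{h-z}\sigma_{\mathcal G}^2\ge(1-\frac2n)\sigma_{\mathcal G}^2$, however small $\delta$ is.

**Example 2.** Fix $1\le k\le f$ and $y>0$. On a line, place $h-k$ inputs at $0$, $k$ inputs at $-1$, $k$ inputs at $y$, and $f-k$ inputs at a remote point $M$. Let $\mathcal G$ consist of the inputs at $0$ and $-1$, and $\mathcal G'$ of those at $0$ and $y$. With $\eta=k/h$,
$$\bar x_{\mathcal G}=-\eta,\quad t_k\sigma_{\mathcal G}=\eta,\quad r_{\mathcal G}=1/b_k,\qquad \bar x_{\mathcal G'}=\eta y,\quad t_k\sigma_{\mathcal G'}=\eta y. \tag{2}$$
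We take $M$ so large that the inputs there are outliers for both sets at every radius under consideration. Since $a_k=\eta b_k$, the inputs at $y$ are $\rho$-outliers for $\mathcal G$ exactly when $y>(\rho-a_k)/b_k$. An unbiased rule must then return $-\eta$, although the good set may be $\mathcal G'$.

Example 2 yields two limitations.

**Theorem 1.** *No $\rho$-unbiased rule exists for $\rho<\rho_*$ if $f\le n/3$ or $h$ is even. In the remaining case, none exists for $\rho<\rho_*-2/(h+1)$.*

Proof: See Appendix A.

**Theorem 2.** *Let $\rho>1$, $\rho'\ge0$, $0\le\beta\le1$ and $1\le k\le f$. Suppose that a rule satisfies, for every $\mathcal G$ of size $h$:*

*(i) $\|\Phi-\bar x_{\mathcal G}\|\le\beta t_k\sigma_{\mathcal G}$ whenever all Byzantine inputs are $\rho$-outliers;*

*(ii) $\|\Phi-\bar x_{\mathcal G}\|^2\le\kappa\sigma_{\mathcal G}^2$ whenever at most $k$ Byzantine inputs fail to be $\rho'$-outliers.*

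*Then $\kappa\ge t_k^2\big(1+(1-\beta)\pi_k(\rho)\big)^2$. In particular, a $\rho$-unbiased $(f,\kappa)$-robust rule has $\kappa\ge\kappa_f(\rho)$.*

Proof: See Appendix A.

Taking $k=f$ and $\kappa=f/(n-2f)$ forces $\beta=1$ for every $\rho$. Thus, for any rule that meets the universal lower bound, arbitrarily remote outliers are as harmful in the worst case as unrestricted attacks. No change of loss function can avoid this.

## IV. Robust Aggregation via SRT

We now show that Theorem 2 is tight. The rule takes the center and radius of the TQ ball from a selected set of $h$ inputs. It then reduces the trimming level by one for each input that the ball rejects.

Let $d_{j,1}\le\dots\le d_{j,n}$ be the distances from $x_j$ to all inputs, itself included. We use a trimmed version of the Krum score,
$$s_j=\sum_{p=f+1}^{h}d_{j,p}^2. \tag{3}$$
For a set $K$ of size $h+m$, let $\mathrm{TM}(K)$ remove the $m$ largest and $m$ smallest values in each coordinate and average the remaining $h-m$. Put
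$$\tilde\rho=1+(\rho-1)\max\{1,2f/h\},$$
so that $\tilde\rho=\rho$ when $f\le n/3$.

> **Algorithm 1: Aggregation rule SRT**
>
> **Input:** $x_1,\dots,x_n$, the number $f$, and $\rho\ge\rho_*$.
>
> 1. *Select.* Let $S$ be $h$ indices with the smallest scores (3).
> 2. *Reject.* If $N_\rho(S)=S$, set $K=S$. Otherwise set $K=N_{\tilde\rho}(S)$.
> 3. *Trim.* Return $\mathrm{TM}(K)$.

The running time is $O(n^2(d+\log n))$. The first lemma shows that the score separates outliers down to the radius of Theorem 1.

**Lemma 1.** *For every $\mathcal G$ of size $h$, each $\rho_*$-outlier has a strictly larger score than every member of $\mathcal G$. Hence $S\subseteq N_{\rho_*}(\mathcal G)$.*

Proof: See Appendix B.

The second lemma controls the damage done by rejecting good inputs. It holds for any set $S$, however badly chosen. The reason is that good inputs can be rejected only if the good variance is large compared with $r_S^2$.

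**Lemma 2.** *Let $S$ and $\mathcal G$ be any sets of size $h$. Let $\theta>1$, $K\supseteq N_\theta(S)$ and $k=|K\setminus\mathcal G|$. Then*
$$\|\mathrm{TM}(K)-\bar x_{\mathcal G}\|\le\Big(1+\frac{1+a_k}{\theta-a_k}\Big)t_k\sigma_{\mathcal G}. \tag{4}$$
*If $K=S$, the factor in parentheses can be replaced by $1+\pi_k(\theta)$. If $\mathcal G\subseteq K$, it can be replaced by $1$.*

Proof: See Appendix C.

To state the guarantee for mixed attacks, put
$$\epsilon=\frac fh(1+\rho_*),\qquad \bar\rho=(\rho_*+\epsilon)\tilde\rho+\epsilon .$$
For $f\le n/3$ we have $\bar\rho=(1+4a_f)\rho+2a_f=(1+O(\delta))\rho$. In all cases $\bar\rho<14\rho$.

**Theorem 3.** *Let $\rho\ge\rho_*$. Then SRT is $\rho$-unbiased. For every $\mathcal G$ of size $h$ and $0\le m\le f$, if at most $m$ Byzantine inputs fail to be $\bar\rho$-outliers, then*
$$\|\mathrm{SRT}-\bar x_{\mathcal G}\|^2\le\kappa_m(\rho)\,\sigma_{\mathcal G}^2 .$$
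*In particular, SRT is $(f,\kappa_f(\rho))$-robust. For each $m\ge1$, no $\rho$-unbiased rule satisfies this bound with a smaller constant.*

Proof: See Appendix D.

The constant $\kappa_m(\rho)$ depends on the numbers of good clients and nearby attackers, and not on the number of remote ones. For every $\rho\ge\rho_*$,
$$\kappa_f(\rho)\le\frac{4\delta}{1-2\delta}<\frac{4\delta}{1-2\sqrt{\delta(1-\delta)}},$$
so SRT improves on the coefficient of [1] while using only the inputs. For $\rho\ge6$ we have $\pi_f(\rho)\le2/5$ and $\kappa_f(\rho)<2f/(n-2f)$, which also improves on the bound in [8].

Allowing some bias gives the complete trade-off.

**Corollary 1.** *Let $\rho\ge\rho_*$ and $0\le\beta\le1$. Consider the rules whose error is at most $\beta t_f\sigma_{\mathcal G}$ whenever all Byzantine inputs are $\rho$-outliers. Their smallest coefficient is exactly*
$$\frac{f}{n-2f}\big(1+(1-\beta)\pi_f(\rho)\big)^2 .$$

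The endpoint $\beta=1$ is plain trimming, and we include it only for completeness. As in [1] and [9], the parameter $f$ may overestimate the number of attackers. Remote attackers are still not charged.

**Corollary 2.** *Let the good set $\mathcal H$ have size at least $h$, and let $q$ of the other inputs lie farther than $(2\bar\rho+1)r_{\mathcal H}$ from $\bar x_{\mathcal H}$. Then $\|\mathrm{SRT}-\bar x_{\mathcal H}\|^2\le\kappa_{f-q}(\rho)\sigma_{\mathcal H}^2$.*

Proof of both corollaries: See Appendix D.

So far, unbiasedness costs at most a factor 4. This changes under the dimension-free criterion of [19]. Let $\Lambda_{\mathcal G}$ be the largest eigenvalue of $\frac1h\sum_{i\in\mathcal G}(x_i-\bar x_{\mathcal G})(x_i-\bar x_{\mathcal G})^\top$. Let $\xi^*(\rho)$ be the infimum of all $\xi$ for which some $\rho$-unbiased rule satisfies $\|\Phi-\bar x_{\mathcal G}\|^2\le\xi\Lambda_{\mathcal G}$ for all inputs and all $\mathcal G$ of size $h$.

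**Theorem 4.** *Let $\rho\ge\rho_*$ and $\omega=\dfrac{f\min(d,f)}{h\rho^2}$. Then*
$$\max\{t_f^2,\ \omega/2\}\le\xi^*(\rho)\le\big(2t_f+3\sqrt\omega\big)^2 .$$
*Hence, with absolute constants,*
$$\xi^*(\rho)=\Theta\Big(\frac{f}{n-2f}+\frac fn\cdot\frac{\min(d,f)}{\rho^2}\Big).$$

Proof: See Appendix E.

For $\delta$ bounded away from $1/2$, an unbiased rule can therefore have $\xi=O(\delta)$ if and only if $\rho=\Omega(\sqrt{\min(d,f)})$.

## V. Robust FL via SRT

### A. Proposed Algorithm

Client $i\in\mathcal G$ holds a loss $\mathcal F_i$, and the server seeks a stationary point of $\mathcal F_{\mathcal G}=\frac1h\sum_{i\in\mathcal G}\mathcal F_i$.

> **Algorithm 2: Byzantine-robust FL**
>
> For $\nu=0,\dots,T-1$:
>
> 1. The server broadcasts $w^\nu$.
> 2. Each good client sends $x_i=\nabla\mathcal F_i(w^\nu)$. Byzantine clients send arbitrary vectors.
> 3. The server sets $w^{\nu+1}=w^\nu-\frac1L\,\mathrm{SRT}(x_1,\dots,x_n)$.
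>
> Output a uniformly random element of $\{w^0,\dots,w^{T-1}\}$.

We use full gradients to keep the constants exact. Since SRT satisfies Definition 1, it can also be used in the stochastic momentum method of [2], with $\kappa=\kappa_f(\rho)$.

### B. Theoretical Analysis

**Assumption 1.** The loss $\mathcal F_{\mathcal G}$ is bounded below by $\mathcal F^*$ and has an $L$-Lipschitz gradient.

**Assumption 2.** For some $G>0$ and all $w$, $\ \frac1h\sum_{i\in\mathcal G}\|\nabla\mathcal F_i(w)-\nabla\mathcal F_{\mathcal G}(w)\|^2\le G^2$.

Assumption 2 bounds the variance as in [2], whereas [1] also bounds the largest deviation. Let $m_\nu=0$ if all Byzantine messages of round $\nu$ are $\rho$-outliers. Otherwise let $m_\nu$ be the number of them that are not $\bar\rho$-outliers.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 2 satisfies*
$$\frac1T\sum_{\nu=0}^{T-1}\|\nabla\mathcal F_{\mathcal G}(w^\nu)\|^2\le\frac{2L(\mathcal F_{\mathcal G}(w^0)-\mathcal F^*)}{T}+\frac{G^2}{T}\sum_{\nu=0}^{T-1}\kappa_{m_\nu}(\rho).$$

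Since $\kappa_0(\rho)=0$, there is no error floor when all attacks are $\rho$-outliers, whatever the heterogeneity. The next theorem shows that the floor in the other cases cannot be lowered.

A *learning algorithm* is any server procedure, possibly randomized and with memory, that queries the clients' gradients and outputs $\hat w_T$ after $T$ rounds. It may know $L$ and $G$. Call it *$\rho$-exact* if $\mathbb E\|\nabla\mathcal F_{\mathcal G}(\hat w_T)\|^2\to0$ on every instance satisfying Assumptions 1 and 2 in which all Byzantine messages are always $\rho$-outliers. Algorithm 2 is $\rho$-exact.

**Theorem 6.** *Let $\rho\ge\rho_*$, $1\le m\le f$ and $\varepsilon>0$. For every $\rho$-exact learning algorithm, there is a quadratic instance satisfying Assumptions 1 and 2, with $m_\nu\le m$ in every round, on which*
$$\liminf_{T\to\infty}\mathbb E\|\nabla\mathcal F_{\mathcal G}(\hat w_T)\|^2\ge(1-\varepsilon)\,\kappa_m(\rho)\,G^2 .$$

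Proof of both theorems: See Appendix F.

## VI. Numerical Values

We report no training experiments. Table III evaluates (1) for $n=20$, the number of clients used for MNIST in [1].

**Table III. Worst-case coefficients for $n=20$.**

| $f$ | $\rho_*$ | Bound in [1] | $\kappa_f(\rho_*)$ | $\kappa_f(3)$ | $\kappa_f(10)$ | $f/(n-2f)$ |
|---|---|---|---|---|---|---|
| 2 | 1.25 | 1.00 | 0.500 | 0.242 | 0.155 | 0.125 |
| 5 | 2 | 7.46 | 2.00 | 1.28 | 0.670 | 0.500 |
| 9 | 3 | 359 | 11.7 | 11.7 | 5.81 | 4.50 |

## VII. Conclusion

Exact rejection of outliers has a price, which we have determined. It multiplies the universal lower bound by $(1+\pi_f(\rho))^2\le4$, and SRT attains this value while paying only for nearby attackers. Under the spectral criterion, the price grows with $\min(d,f)/\rho^2$.

Three points remain open. Theorem 1 leaves a gap of $2/(h+1)$ for odd $h$ and $f>n/3$. We do not know whether the counting radius $\bar\rho$ in Theorem 3 can always be lowered to $\rho$. Theorem 4 is tight only up to constant factors.

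## Appendix A: Proofs of Theorems 1 and 2

*Theorem 1.* Take $y=1$ in Example 2. By symmetry, if $\rho<a_k+b_k$, all inputs outside $\mathcal G$ are $\rho$-outliers for $\mathcal G$, and the same holds for $\mathcal G'$. A $\rho$-unbiased rule would have to return both $-\eta$ and $\eta$.

If $f\le n/3$, take $k=f$, for which $a_k+b_k=n/(n-2f)$. Otherwise take $k=\lceil h/2\rceil\le f$. Then $a_k+b_k=1+h/k$, which is $3$ for even $h$ and $3-2/(h+1)$ for odd $h$. ∎

*Theorem 2.* Take $y>1/\pi_k(\rho)$ in Example 2. Hypothesis (i) applies to $\mathcal G$. Hypothesis (ii) applies to $\mathcal G'$, since only the $k$ inputs at $-1$ can fail to be $\rho'$-outliers for it. By (2) and the triangle inequality,
$$\eta(1+y)\le\beta\eta+\sqrt\kappa\,\eta y/t_k .$$
Thus $\sqrt\kappa\ge t_k(1+(1-\beta)/y)$. Let $y$ decrease to $1/\pi_k(\rho)$. ∎

## Appendix B: Proof of Lemma 1

We use the following interlacing property. If $m$ entries are deleted from a sorted list $y_1\le\dots\le y_{h+m}$, the remaining sorted entries $z_1\le\dots\le z_h$ satisfy
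$$y_p\le z_p\le y_{p+m}\qquad(1\le p\le h). \tag{5}$$

Write $g=\bar x_{\mathcal G}$, $r=r_{\mathcal G}$ and $\sigma=\sigma_{\mathcal G}$. For any index $j$, let $z_{j,1}\le\dots\le z_{j,h}$ be the distances from $x_j$ to the inputs in $\mathcal G$. By (5),
$$\sum_{p=1}^{h-f}z_{j,p}^2\le s_j\le\sum_{p=f+1}^{h}z_{j,p}^2 .$$
Let $i\in\mathcal G$, and let $j$ satisfy $\Delta:=\|x_j-g\|>\rho_*r$.

If $\rho_*=3$, then $s_i\le(h-f)(2r)^2<(h-f)(\Delta-r)^2\le s_j$.

Otherwise $\rho_*=(h+f)/(h-f)$. The squared distances from any point $x$ to the inputs in $\mathcal G$ sum to $h\|x-g\|^2+h\sigma^2$. Therefore
$$s_i\le hr^2+h\sigma^2,\qquad s_j\ge h\Delta^2+h\sigma^2-f(\Delta+r)^2,$$
and
$$s_j-s_i\ge(\Delta+r)\big[(h-f)\Delta-(h+f)r\big]>0 .$$

In both cases $h$ indices have a strictly smaller score than $j$, so $j\notin S$. ∎

## Appendix C: Proof of Lemma 2

We first record three facts about subsets.

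**Lemma 3.** *Let $|Q|=h$, and let $C\subseteq Q$ with $|C|\ge h-k\ge1$.*

*(a) For $E\subseteq Q\setminus C$, $\ h\sigma_Q^2\ge\frac{|C|}{|C|+|E|}\sum_{i\in E}\|x_i-\bar x_C\|^2$.*

*(b) $\|\bar x_C-\bar x_Q\|\le t_k\sigma_Q$.*

*(c) $\|\bar x_C-\bar x_Q\|\le a_kr_Q$.*

*Proof.* For (a), assume $E\ne\emptyset$ and put $\mu=|C|/|E|$. By convexity,
$$h\sigma_Q^2\ge\sum_{i\in E}\big(\mu\|\bar x_C-\bar x_Q\|^2+\|x_i-\bar x_Q\|^2\big).$$
Now apply $\mu\|u\|^2+\|v\|^2\ge\frac{\mu}{1+\mu}\|u-v\|^2$ to each term.

For (b), let $E=Q\setminus C$ have size $k'\le k$, and assume $k'\ge1$. Then $\bar x_C-\bar x_Q=\frac{k'}h(\bar x_C-\bar x_E)$. By (a) and convexity, $h^2\sigma_Q^2\ge k'(h-k')\|\bar x_C-\bar x_E\|^2$. Hence the distance is at most $t_{k'}\sigma_Q\le t_k\sigma_Q$.

For (c), the distance is at most $r_Q$ by convexity. It is also at most $\frac{k}{h-k}r_Q$, because $|C|(\bar x_C-\bar x_Q)=-\sum_{i\in Q\setminus C}(x_i-\bar x_Q)$. ∎

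We now prove Lemma 2. Write $g=\bar x_{\mathcal G}$, $\sigma=\sigma_{\mathcal G}$ and $v=\mathrm{TM}(K)$. Put
$$m=|K|-h,\qquad E=\mathcal G\setminus K,\qquad \ell=|E|,$$
so that $k=m+\ell\le f<h$.

Let $C=\mathcal G\cap S$ and $c=\bar x_C$. Since $S\subseteq K$, we have $|C|\ge|\mathcal G\cap K|-m=h-k$. Lemma 3(c), applied to $S$, gives $\|c-\bar x_S\|\le a_kr_S$. Hence
$$\|x_i-c\|\le(1+a_k)r_S\quad(i\in S),\qquad \|x_i-c\|\ge(\theta-a_k)r_S\quad(i\in E). \tag{6}$$

*Step 1: rejected good inputs force a large variance.* Lemma 3(a) and (6) give
$$h\sigma^2\ge\frac{(h-k)\ell}{h-m}(\theta-a_k)^2r_S^2 .$$
Since $k(h-m)-\ell h=m(h-k)\ge0$, it follows that
$$t_k^2\sigma^2\ge\frac{k\ell}{h(h-m)}(\theta-a_k)^2r_S^2\ge\frac{\ell^2}{(h-m)^2}(\theta-a_k)^2r_S^2 .$$
That is,
$$\frac{\ell\,r_S}{h-m}\le\frac{t_k\sigma}{\theta-a_k}. \tag{7}$$

*Step 2: the error of trimming.* Since $|S\setminus\mathcal G|=|\mathcal G\setminus S|\ge\ell$, we can fix $A\subseteq S\setminus\mathcal G$ with $|A|=\ell$. The set $W=(\mathcal G\cap K)\cup A$ is a subset of $K$ of size $h$.

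Fix a coordinate $j$, and let $\sigma_j$ be the standard deviation of $\mathcal G$ in that coordinate. Let $U$ index the $h-m$ smallest values of $W$ in that coordinate. By (5), $[v]_j\ge[\bar x_U]_j$.

The set $U\cap\mathcal G$ has at least $h-m-\ell=h-k$ elements. Lemma 3(b), in dimension one, gives
$$\sum_{i\in U\cap\mathcal G}[g-x_i]_j\le|U\cap\mathcal G|\,t_k\sigma_j .$$
The same lemma applied to $C$ gives, for $i\in U\cap A$,
$$[g-x_i]_j\le t_k\sigma_j+\big|[c-x_i]_j\big| .$$
Adding these bounds yields
$$[g-v]_j\le t_k\sigma_j+\frac1{h-m}\sum_{i\in A}\big|[c-x_i]_j\big| .$$
Using the $h-m$ largest values gives the same bound for $[v-g]_j$. Take the Euclidean norm over $j$ and use (6):
$$\|v-g\|\le t_k\sigma+\frac1{h-m}\sum_{i\in A}\|x_i-c\|\le t_k\sigma+(1+a_k)\frac{\ell\,r_S}{h-m}. \tag{8}$$
Together with (7), this proves (4).

*Step 3: the special cases.* If $\mathcal G\subseteq K$, then $\ell=0$ and (8) gives $t_k\sigma$. If $K=S$, then $m=0$, $\ell=k$ and $v=\bar x_S$. Using $a_k=b_kk/h$ and (7),
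$$\|v-g\|\le\|g-c\|+\|c-\bar x_S\|\le t_k\sigma+b_k\frac{k\,r_S}{h}\le(1+\pi_k(\theta))t_k\sigma . \qquad ∎$$

## Appendix D: Proofs of Theorem 3 and Its Corollaries

*Unbiasedness.* If all Byzantine inputs are $\rho$-outliers, Lemma 1 gives $S=\mathcal G$. Then $N_\rho(S)=S$, and the output is $\bar x_{\mathcal G}$.

*The error in terms of the surviving attackers.* Let $k=|K\setminus\mathcal G|$. We claim that the squared error is at most $\kappa_k(\rho)\sigma_{\mathcal G}^2$. If $N_\rho(S)=S$, this is the case $K=S$ of Lemma 2 with $\theta=\rho$. Otherwise apply (4) with $\theta=\tilde\rho$. It suffices to check that
$$\frac{1+a_k}{\tilde\rho-a_k}\le\pi_k(\rho).$$
For $k\le h/2$, this follows from $b_k=1+a_k$ and $\tilde\rho\ge\rho$. For $k>h/2$, the left side equals $\frac{h}{f(\rho-1)}$, which is at most $\frac{h}{k(\rho-1)}=\pi_k(\rho)$.

*Which attackers survive.* Write $g=\bar x_{\mathcal G}$ and $r=r_{\mathcal G}$. By Lemma 1, every input in $S$ is within $\rho_*r$ of $g$. Therefore
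$$\|\bar x_S-g\|=\frac1h\Big\|\sum_{i\in S\setminus\mathcal G}(x_i-g)-\sum_{i\in\mathcal G\setminus S}(x_i-g)\Big\|\le\epsilon r,$$
and so $r_S\le(\rho_*+\epsilon)r$. Every input in $K$ is thus within $\tilde\rho\,r_S+\epsilon r\le\bar\rho r$ of $g$. No $\bar\rho$-outlier survives, and $k\le m$.

*Monotonicity.* With $t=t_k$,
$$\sqrt{\kappa_k(\rho)}=\frac{t(\rho+1)}{\rho-t^2}\quad(t\le1),\qquad \sqrt{\kappa_k(\rho)}=\frac{\rho t+1/t}{\rho-1}\quad(t\ge1).$$
Both expressions increase with $t$, and they agree at $t=1$. Hence $\kappa_k(\rho)\le\kappa_m(\rho)$.

Optimality is Theorem 2 with $\beta=0$, $k=m$ and $\rho'=\bar\rho$. ∎

*Corollary 1.* The lower bound is Theorem 2 with $k=f$. By Lemma 2 with $K=\{1,\dots,n\}$, the trimmed mean of all inputs has error at most $t_f\sigma_{\mathcal G}$. By the triangle inequality, the rule $(1-\beta)\,\mathrm{SRT}+\beta\,\mathrm{TM}(\{1,\dots,n\})$ has the required bias and coefficient. ∎

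*Corollary 2.* Let $\mathcal G$ be a uniformly random subset of $\mathcal H$ of size $h$. We always have $\|\bar x_{\mathcal G}-\bar x_{\mathcal H}\|\le r_{\mathcal H}$ and $r_{\mathcal G}\le2r_{\mathcal H}$. The $q$ remote inputs are therefore $\bar\rho$-outliers for $\mathcal G$, and Theorem 3 applies with $m=f-q$. Since $\mathbb E\bar x_{\mathcal G}=\bar x_{\mathcal H}$ and $\mathbb E\sigma_{\mathcal G}^2\le\sigma_{\mathcal H}^2$, Jensen's inequality gives the claim. ∎

## Appendix E: Proof of Theorem 4

Put $q=\min(d,f)$.

*Lower bound.* The inputs of Example 2 lie on a line, where $\Lambda=\sigma^2$. The proof of Theorem 2 therefore gives $\xi^*(\rho)\ge t_f^2$.

For the second bound, let $e_1,\dots,e_q$ be orthonormal, $u=q^{-1/2}\sum_pe_p$ and $c=a_fu$. Use three groups of inputs:

- $h-f$ inputs at $c$;
- $f$ inputs at $-\frac{h-f}{f}c$;
- $f$ inputs of the form $c+\rho e_p$, with each $p$ used at most $\lceil f/q\rceil\le2f/q$ times.

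The first two groups together have mean $0$ and radius $1$. Every input in the third group has norm greater than $\rho$. A $\rho$-unbiased rule therefore returns $0$.

Let $\mathcal G'$ consist of the first and third groups. Then $\|\bar x_{\mathcal G'}\|\ge\langle\bar x_{\mathcal G'},u\rangle\ge a_f\ge f/h$. The covariance of $\mathcal G'$ is dominated by its second moment about $c$, so $\Lambda_{\mathcal G'}\le2f\rho^2/(qh)$. Hence
$$\xi^*(\rho)\ge\frac{fq}{2h\rho^2}=\frac\omega2 .$$

*Upper bound.* Select $S$ as in Algorithm 1. If $N_\rho(S)=S$, return $\bar x_S$. Otherwise return $\bar x_{S'}$, where $S'$ minimizes $\Lambda_{S'}$ among sets of size $h$. This fallback is the exhaustive-search rule of [19]. The combined rule is $\rho$-unbiased by Lemma 1.

Fix $\mathcal G$, and write $g=\bar x_{\mathcal G}$ and $\Lambda=\Lambda_{\mathcal G}$. Applying Lemma 3(b) to one-dimensional projections shows that it remains true with $\sigma_Q$ replaced by $\sqrt{\Lambda_Q}$. In the fallback case, comparison with the mean of $S'\cap\mathcal G$ then gives
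$$\|\bar x_{S'}-g\|\le t_f\big(\sqrt{\Lambda_{S'}}+\sqrt\Lambda\big)\le2t_f\sqrt\Lambda .$$

Now suppose that $N_\rho(S)=S$ and $k=|\mathcal G\setminus S|\ge1$. Comparison with the mean of $S\cap\mathcal G$ gives
$$\|\bar x_S-g\|\le t_k\sqrt\Lambda+a_kr_S. \tag{9}$$
The matrix $\sum_{i\in\mathcal G\setminus S}(x_i-g)(x_i-g)^\top$ has rank at most $q$ and norm at most $h\Lambda$. Its trace is thus at most $qh\Lambda$, so some $i\in\mathcal G\setminus S$ has $\|x_i-g\|\le\sqrt{qh\Lambda/k}$. Since $\|x_i-\bar x_S\|>\rho r_S$, (9) implies
$$(\rho-a_k)r_S\le\big(t_k+\sqrt{qh/k}\big)\sqrt\Lambda .$$
We have $\rho\ge3a_k$ and $a_k\le2k/h$. Therefore $\frac{a_k}{\rho-a_k}\le\min\{\frac12,\frac{3k}{h\rho}\}$. Substituting into (9),
$$\|\bar x_S-g\|\le\Big(\frac32t_k+\frac3\rho\sqrt{\frac{qk}{h}}\Big)\sqrt\Lambda\le\big(2t_f+3\sqrt\omega\big)\sqrt\Lambda . \qquad ∎$$

## Appendix F: Proofs of Theorems 5 and 6

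*Theorem 5.* Let $v^\nu$ be the aggregate in round $\nu$. By Assumption 1,
$$\mathcal F_{\mathcal G}(w^{\nu+1})\le\mathcal F_{\mathcal G}(w^\nu)-\frac1{2L}\|\nabla\mathcal F_{\mathcal G}(w^\nu)\|^2+\frac1{2L}\|v^\nu-\nabla\mathcal F_{\mathcal G}(w^\nu)\|^2 .$$
By Theorem 3 and Assumption 2, the last squared norm is at most $\kappa_{m_\nu}(\rho)G^2$. Sum over $\nu$. ∎

*Theorem 6.* Take the inputs $x_i$ of Example 2 with $k=m$ and $y>1/\pi_m(\rho)\ge1$. Put $\gamma=G/\sigma_{\mathcal G'}$. Let every client $i$ answer with the gradient of
$$\mathcal F_i(w)=\frac L2\|w\|^2-\gamma\langle x_i,w\rangle .$$
Since $\gamma\sigma_{\mathcal G}=G/y\le G$, Assumptions 1 and 2 hold whether the good set is $\mathcal G$ or $\mathcal G'$.

The messages $Lw-\gamma x_i$ are the image of the $x_i$ under a similarity, so the outliers are the same in every round. For $\mathcal G$, all Byzantine messages are $\rho$-outliers. For $\mathcal G'$, we have $m_\nu\le m$.

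The server sees the same messages in both cases. Exactness for $\mathcal G$ gives $\mathbb E\|L\hat w_T-\gamma\bar x_{\mathcal G}\|^2\to0$. By (2),
$$\mathbb E\|\nabla\mathcal F_{\mathcal G'}(\hat w_T)\|^2\to\gamma^2\eta^2(1+y)^2=t_m^2(1+1/y)^2G^2 .$$
Choose $y$ close enough to $1/\pi_m(\rho)$. ∎
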